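# Amplitude Estimation Without Inverse Queries: Learned Surrogates, Query Bounds, and the Heisenberg Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate a property of the state prepared by an unknown $d$-dimensional unitary that can be run forward but not backward. With access to the inverse, an amplitude can be estimated to error $\varepsilon$ using $\Theta(1/\varepsilon)$ queries. Chen (2025) conjectured that at high precision, removing the inverse multiplies this cost by $\Theta(d)$. We disprove the conjecture and show that the correct factor is $\Theta(\sqrt d)$. Our estimator learns a coarse surrogate of the unitary and then runs phase estimation on a Hamiltonian built from the surrogate's residual. For a projector of rank $r$, it uses $O(\sqrt r/\varepsilon+d^2\log d)$ queries, and the first term is optimal. For the expectation value of any bounded observable, we obtain $O(1/\varepsilon+d^2\log d)$ queries, so the missing inverse has only an additive cost. Finally, we prove that this additive cost is necessary up to logarithmic factors.

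## 1 Introduction

Estimating a mean is a basic step in statistical learning, where it is used to evaluate risks, compare hypotheses, and compute gradients. From independent samples, error $\varepsilon$ costs $\Theta(1/\varepsilon^2)$ observations. If the samples are produced by a quantum process $U$, amplitude estimation lowers the cost to $\Theta(1/\varepsilon)$, a rate known as the Heisenberg limit (Brassard et al., 2002; Knill et al., 2007; Montanaro, 2015). These algorithms alternate between $U$ and $U^{-1}$. When $U$ is the evolution of an unknown physical system, the learner usually has no way to run it backward.

The price of this restriction has been the subject of two conjectures. Tang and Wright (2025a) proved that the speedup disappears when the dimension $d$ is large. They conjectured that the query complexity is $\Theta(\min\{\varepsilon^{-2},d^2/\varepsilon\})$, so that the best strategy is either to sample or to learn all of $U$. Chen (2025) refuted this with an $O(d^{3/2}/\varepsilon)$ algorithm and conjectured that the answer is $\Theta(\min\{\varepsilon^{-2},d/\varepsilon\})$. More recently, Escudero Gutiérrez et al. (2026) proved the lower bound $\Omega(\min\{\varepsilon^{-2},\sqrt d/\varepsilon\})$.

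We determine the overhead at high precision. Our estimator learns $U$ only to accuracy $1/\log(1/\varepsilon)$ and spends its remaining queries on the quantity of interest. The results are as follows.

1. **(Optimal Overhead for Amplitudes)** The amplitude on a subspace of dimension $r$ can be estimated with $O(\sqrt r/\varepsilon+d^2\log d)$ forward queries. For the worst subspace, the complexity is therefore $\Theta(\sqrt d/\varepsilon)$ whenever $\varepsilon\le d^{-3/2}/\log d$. Chen's conjecture fails throughout the range $\varepsilon=o(1/d)$.

2. **(No Overhead for Expectation Values)** The expectation of any bounded observable can be estimated with $O(1/\varepsilon+d^2\log d)$ forward queries. The constant in front of $1/\varepsilon$ is absolute.

3. **(Necessity of the Additive Cost)** Estimating one entry of a random unitary from $N$ forward queries incurs mean squared error $\Omega(d^2/(N+d)^3)$. Up to logarithmic factors, the Heisenberg limit for expectation values is thus attainable without the inverse exactly when $\varepsilon\lesssim d^{-2}$.

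4. **(Dimension-Free Guarantees from a Surrogate)** If a surrogate with error $\zeta\le1/8$ in operator norm is already known, then $O(\varepsilon^{-1-25\zeta})$ forward queries suffice for expectation values in every dimension.

Our bounds for amplitudes do not match when $d^{-3/2}/\log d\ll\varepsilon\ll d^{-1/2}$. We leave that range open.

### 1.1 Related Works on Quantum Learning Without Inverse Queries

Haah et al. (2023) showed that learning a whole unitary takes $\Theta(d^2/\varepsilon)$ queries, with or without the inverse. Their algorithm repeatedly probes the residual between the unitary and its current estimate. We use it to obtain our surrogate, and we work with the same residual. Chen (2025) learns the prepared state with $O(\min\{d/\varepsilon^2,d^{3/2}/\varepsilon\})$ forward queries and reads the amplitude off this estimate. He et al. (2026) construct Heisenberg-limited classical shadows of unitary channels. We know of no earlier algorithm for amplitude estimation whose worst-case cost is asymptotically below $\min\{\varepsilon^{-2},d/\varepsilon\}$.

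On the negative side, Wang et al. (2026), Isogai et al. (2026), and Goldin (2026) show that forward queries are no more useful than samples for state distinguishing, PAC learning, and related tasks in sufficiently high dimension. Our results concern the complementary regime, in which the precision is high relative to the dimension.

Our simulation technique is an application of the unidirectional adversary bound of Belovs and Yolcu (2023) and the transducers of Belovs et al. (2024). In the coordinates we use, their feasibility condition becomes an identity from the theory of operator monotone functions (Löwner, 1934; Agler et al., 2012). The new part of the upper bounds is the construction of solutions that encode amplitudes and expectation values at low cost.

## 2 Preliminaries

Inner products are linear in the second argument, and $\|\cdot\|$ is the Euclidean norm or the operator norm. The standard basis of $\mathbb C^d$ is $e_0,\dots,e_{d-1}$. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if this holds in both directions. Throughout, $d\ge2$ and $0<\varepsilon\le1/3$. The Cayley transform of a Hermitian matrix $A$ is the unitary
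$$\mathcal C(A):=(I+iA)(I-iA)^{-1}.$$

### 2.1 Forward Queries

A *query* applies the unknown $U\in\mathrm U(d)$ to one register, controlled on a qubit. An $N$-query algorithm alternates $N$ queries with known unitaries on an arbitrary workspace and then measures in a fixed basis. Randomness and intermediate measurements can be absorbed into this form. We count only queries.

For the two tasks defined below, the control qubit can be removed at no cost (Tang and Wright, 2025b). Whenever the control is off, apply $U$ to a dummy register and increment a counter. Discarding these two registers gives the output of the original algorithm on $e^{i\phi}U$ for a uniformly random $\phi$, and neither target depends on $\phi$.

We use two known results.

- **Unitary tomography** (Haah et al., 2023). For $\zeta\in(0,1)$, an algorithm with $O(d^2/\zeta)$ uncontrolled forward queries outputs a unitary $V$ such that $\min_\phi\|U-e^{i\phi}V\|\le\zeta$ with probability at least $0.99$. Their statement uses the diamond distance, which is equivalent to this one up to a constant factor.
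- **Phase estimation** (Cleve et al., 1998). Given a unit vector $v$ and $\eta\in(0,1]$, an algorithm with $O(1/\eta)$ controlled forward calls to a unitary outputs, with probability at least $0.995$, an angle within $\eta$ of an eigenphase whose eigenspace is not orthogonal to $v$.

### 2.2 Problem Formulation and Goal

Let $u:=Ue_0$ be the prepared state. For a known orthogonal projector $\Pi$ of rank $r\in\{1,\dots,d-1\}$ and a known Hermitian $O$ with $\|O\|\le1$, define
$$\alpha(U):=\|\Pi u\|,\qquad \theta(U):=\langle u,Ou\rangle.$$
For diagonal $O$, the number $\theta(U)$ is the mean of a bounded loss under the distribution that $U$ samples.

Let $Q_{\rm amp}(d,r,\varepsilon)$ be the least number of queries with which $\alpha(U)$ can be estimated to additive error $\varepsilon$, with probability at least $2/3$, for every $U$. Define $Q_{\rm exp}(d,\varepsilon)$ in the same way for $\theta(U)$, taking the worst $O$. Sampling shows that both are $O(\varepsilon^{-2})$. Chen's conjecture (2025, Problem 1.4 and Section 1.4) is the statement
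$$\max_r Q_{\rm amp}(d,r,\varepsilon)\asymp\min\{\varepsilon^{-2},d/\varepsilon\}.$$

## 3 Query Strategy and Estimator

We describe the estimator under the following assumption and account for its cost afterwards.

**Assumption 1.** *The learner knows a unitary $V$ with $\|U-V\|\le\zeta$, where $0<\zeta\le1/8$.*

Such a surrogate can be learned with $O(d^2/\zeta)$ queries and success probability $0.99$. Run unitary tomography on $1\oplus U$ with accuracy $\zeta/6$, and choose the global phase that makes the upper left entry of the output positive. The lower right block is then within $\zeta/2$ of $U$, so a nearest unitary to this block is within $\zeta$ of $U$.

Set $R:=UV^*$ and $b:=Ve_0$. The vector $b$ is known, $u=Rb$, and a controlled call to $R$ costs one query. Moreover, $R=\mathcal C(H)$ for a Hermitian $H$ with $\|H\|\le\zeta$. We call $H$ the *residual Hamiltonian*.

### 3.1 On Simulating Functions of the Residual

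Let $\mathcal B_\zeta$ be the set of Hermitian $d\times d$ matrices of norm at most $\zeta$. Let $F$ be a known map from $\mathcal B_\zeta$ to Hermitian matrices of some fixed size. We call $F$ a *Löwner map of cost $W$* if there are an integer $m$ and matrices $\Xi(H)$ with $\|\Xi(H)\|^2\le W$ such that
$$F(H)-F(H')=\Xi(H')^*\big((H-H')\otimes I_m\big)\,\Xi(H)\qquad\text{for all }H,H'\in\mathcal B_\zeta.\tag{1}$$
The following rules are immediate from (1).

- **(L1)** For real $y$ with $|y|\ge2\zeta$, the map $(y-H)^{-1}$ has cost $4/y^2$. This is the resolvent identity.
- **(L2)** Costs add under sums, by stacking the matrices $\Xi$. Adding a constant or tensoring with an identity leaves the cost unchanged. The map $K^*FK$ has cost $\|K\|^2W$. In particular, $A\otimes F$ has cost $\|A\|W$ when $A\succeq0$.
- **(L3)** $\|F(H)-F(0)\|\le W\zeta$.

Eigenvalues of Löwner maps can be estimated at the Heisenberg limit without the inverse.

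**Proposition 2.** *Suppose Assumption 1 holds. Let $F$ be a Löwner map of cost $W$ with $\|F(H)\|\le W$ at the residual Hamiltonian. Let $v$ be a known unit vector and $0<\eta\le W$. Then $O(W/\eta)$ queries produce, with probability at least $0.99$, a number within $\eta$ of an eigenvalue of $F(H)$ whose eigenspace is not orthogonal to $v$.*

The proof is in Appendix A. Applying the proposition to $F-F(0)$ and using (L3), we can estimate the value of any *scalar* Löwner map of cost $W$ to error $\eta$ with $O(W/\eta)$ queries.

Rule (L1) supplies only real poles, whereas $\mathcal C$ has its pole at $-i$. The next proposition shows that $\mathcal C(H)-I$ is nevertheless close to an off-diagonal block of a cheap Löwner map.

**Proposition 3.** *For every $\delta\in(0,1)$ there are rational functions $p,q$, with $p$ real and $p(0)=q(0)=0$, such that*
$$M(H):=\begin{pmatrix}p(H)&q(H)^*\\ q(H)&p(H)\end{pmatrix}$$
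*is a Löwner map of cost $W:=40\,\delta^{-12\zeta}$, and $\|I+q(H)-\mathcal C(H)\|\le\delta$ for all $H\in\mathcal B_\zeta$.*

The cost is an absolute constant once $\zeta\le1/\log(1/\delta)$, which is why a coarse surrogate is enough. We prove the proposition in Appendix B.

### 3.2 Estimator

Let $a_1,\dots,a_r$ be an orthonormal basis of the range of $\Pi$. Put $\delta:=\varepsilon/3$ and $\eta:=\varepsilon/(3\sqrt r)$, and take $M$ from Proposition 3. Define an isometry $K:\mathbb C\oplus\mathbb C^r\to(\mathbb C^d\oplus\mathbb C^d)\otimes\mathbb C^r$ by
$$Ke_0:=\frac1{\sqrt r}\sum_{j=1}^r(0\oplus a_j)\otimes e_j,\qquad Ke_j:=(b\oplus0)\otimes e_j\quad(1\le j\le r).$$
Form $K^*(M(H)\otimes I_r)K$, add the known number $r^{-1/2}\langle a_j,b\rangle$ to its $(0,j)$ entry, and add the conjugate to its $(j,0)$ entry. By (L2), this gives a Löwner map of cost $W$, namely
$$F(H)=\begin{pmatrix}f_0&g^{\mathsf T}\\ \bar g&f_1I_r\end{pmatrix},\tag{2}$$
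where
$$f_0=\frac{\operatorname{tr}(\Pi\,p(H))}{r},\qquad f_1=\langle b,p(H)b\rangle,\qquad g_j=\frac{\langle a_j,b+q(H)b\rangle}{\sqrt r}.$$
The diagonal entries $f_0,f_1$ are themselves scalar Löwner maps of cost $W$. The estimator has three steps.

1. Compute estimates $\hat f_0,\hat f_1$ of $f_0,f_1$ with error $\eta$.
2. Apply Proposition 2 to $F-\operatorname{diag}(\hat f_0,\hat f_1I_r)$, with vector $e_0$ and error $\eta$, obtaining $\hat\lambda$.
3. Output $\hat\alpha:=\sqrt r\,|\hat\lambda|$.

**Comparison to Grover's iteration.** Standard amplitude estimation drives a rotation toward the unknown vector $\Pi u$. Without the inverse, the unknown matrix $\Pi H\Pi$ disturbs this rotation. The rotation in (2) instead couples a maximally entangled state to a copy of the *complex conjugate* of $\Pi u$, held in a register on which $U$ never acts. The unknown matrix then enters only through a trace, which Step 1 removes. The price is the factor $r^{-1/2}$ in the coupling.

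## 4 Error Analysis and Query Complexity

### 4.1 Upper Bounds

**Theorem 4 (Upper Bound).** *Under Assumption 1, the estimator of Section 3.2 uses $O(\sqrt r\,\varepsilon^{-1-12\zeta})$ queries and satisfies $|\hat\alpha-\alpha(U)|\le\varepsilon$ with probability at least $0.97$. Consequently, with no assumption on $U$,*
$$Q_{\rm amp}(d,r,\varepsilon)\;\lesssim\;\inf_{0<\zeta\le1/8}\Big(\frac{d^2}{\zeta}+\sqrt r\,\varepsilon^{-1-12\zeta}\Big)\;\lesssim\;\frac{\sqrt r}{\varepsilon}+d^2\log d.$$

The term $d^2/\zeta$ pays for the surrogate, and the other term pays for phase estimation. The proof is in Appendix C.

To compare with Chen's conjecture, let $d\to\infty$ with $d\varepsilon\to0$. If $\varepsilon\ge d^{-5/4}$, the choice $\zeta=1/100$ gives $O(d^2)$ queries. If $\varepsilon<d^{-5/4}$, then $d^2\log d=o(d/\varepsilon)$. In both cases the complexity is $o(d/\varepsilon)$, so the conjecture is false.

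### 4.2 Lower Bounds

The factor $\sqrt r$ cannot be improved by any algorithm. For the worst projector, the following bound is due to Escudero Gutiérrez et al. (2026). Appendix D gives a short proof for every rank in our query model.

**Theorem 5 (Lower Bound).** *For $1\le r\le d-1$,*
$$Q_{\rm amp}(d,r,\varepsilon)\gtrsim\min\{\varepsilon^{-2},\sqrt r/\varepsilon\}.$$

Theorems 4 and 5 together determine the complexity at high precision.

**Corollary 6.** *If $\varepsilon\le\sqrt r/(d^2\log d)$, then $Q_{\rm amp}(d,r,\varepsilon)\asymp\sqrt r/\varepsilon$. If $\varepsilon\le d^{-3/2}/\log d$, then*
$$\max_rQ_{\rm amp}(d,r,\varepsilon)\asymp\frac{\sqrt d}{\varepsilon}.$$

## 5 Expectation Values

The hard instances in Theorem 5 have amplitude close to zero, where the norm $\|\Pi u\|$ is not smooth. An expectation value is a smooth function of $u$, and for it the factor $\sqrt r$ disappears, whatever the rank of the observable.

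**Theorem 7 (Heisenberg Limit Without Inverses).** *Under Assumption 1, $O(\varepsilon^{-1-25\zeta})$ queries estimate $\theta(U)$ to error $\varepsilon$ with probability at least $0.98$. Consequently, with no assumption on $U$,*
$$Q_{\rm exp}(d,\varepsilon)\lesssim\frac1\varepsilon+d^2\log d.$$

The proof approximates $\theta(U)$ by a difference of two scalar Löwner maps. The part that is linear in $u-b$ comes from polarization. The quadratic part is the derivative of a Schur complement of $M$, and we express this derivative as a finite difference. Details are in Appendix E.

Even with the inverse, $\Omega(1/\varepsilon)$ queries are needed to distinguish two rotations whose angles differ by $O(\varepsilon)$. Hence $Q_{\rm exp}(d,\varepsilon)\asymp1/\varepsilon$ for $\varepsilon\le1/(d^2\log d)$. It may seem wasteful to pay for learning $d^2$ parameters in order to estimate one number. Our last result shows that every algorithm pays a comparable cost before it reaches the Heisenberg limit.

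**Theorem 8 (Necessity of the Additive Cost).** *Let $U$ be Haar distributed on $\mathrm U(d)$, and let $w(U)$ be its last diagonal entry. The output $\hat w$ of every $N$-query algorithm satisfies*
$$\mathbb E\,|\hat w-w(U)|^2\gtrsim\frac{d^2}{(N+d)^3}.$$
*Consequently, there is an absolute $c>0$ such that for $d\ge3$ and $\varepsilon\le c/\sqrt d$,*
$$\min\{Q_{\rm exp}(d,\varepsilon),\,Q_{\rm amp}(d,1,\varepsilon)\}\gtrsim\frac{(d/\varepsilon)^{2/3}}{\log(1/\varepsilon)}.$$

For $\varepsilon=d^{-2+\kappa}$ with fixed $\kappa\in(0,3/2)$, the lower bound exceeds $1/\varepsilon$ by a factor of order $d^{\kappa/3}/\log d$. Therefore the term $d^2\log d$ in Theorem 7 cannot be replaced by $d^{2-\kappa}$.

The proof, given in Appendix F, uses the polynomial method (Beals et al., 2001). Without the inverse, outcome amplitudes are polynomials in the entries of $U$ and not in their conjugates. We prove an uncertainty relation that limits how sharply such a polynomial can localize one entry.

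## 6 Discussion

At high precision, the loss of the inverse costs a factor $\Theta(\sqrt d)$ for amplitudes and only a constant factor for expectation values. In both cases a surrogate of modest accuracy suffices, although reading the answer directly from that surrogate would give a far larger error.

The intermediate regime remains open. For $d^{-3/2}/\log d\ll\varepsilon\ll d^{-1/2}$, our results place amplitude estimation between $\sqrt d/\varepsilon$ and $\min\{\varepsilon^{-2},d^2\log d\}$ queries, up to constants. Likewise, Theorem 8 locates the onset of the Heisenberg limit for expectation values but does not give the exact rate before that point.

Our guarantees also concern queries and not gates. Since Theorem 7 depends on $d$ only through the cost of the surrogate, it would be useful to find efficient implementations for structured dynamics, where a surrogate can be learned with far fewer than $d^2$ queries.

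## A Proof of Proposition 2

Replacing $F$ by $F/W$ and $\eta$ by $\eta/W$, we may assume $W=1$. An eigenvalue $x\in[-1,1]$ of $F(H)$ corresponds to the eigenphase $2\arctan x\in[-\pi/2,\pi/2]$ of $\mathcal C(F(H))$, and the inverse of this correspondence is $1$-Lipschitz. It therefore suffices to simulate phase estimation with $T=O(1/\eta)$ controlled calls to $\mathcal C(F(H))$. We use the catalyst construction of Belovs and Yolcu (2023) and Belovs et al. (2024). Tensor factors $I_m$ are omitted.

**Constructing a known unitary.** For Hermitian $A,A'$ and vectors $x,x'$,
$$\langle(I+iA')x',(I+iA)x\rangle-\langle(I-iA')x',(I-iA)x\rangle=2i\langle x',(A-A')x\rangle.$$
Apply this once to $F(H),F(H')$ and once to $H,H'$. By (1), the assignment
$$(I-iF(H))x\,\oplus\,(I+iH)\Xi(H)x\;\longmapsto\;(I+iF(H))x\,\oplus\,(I-iH)\Xi(H)x$$
preserves all inner products as $x$ and $H\in\mathcal B_\zeta$ vary. It thus extends to a unitary $S$ that does not depend on $H$.

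For a vector $\psi$, put $\xi:=(I-iH)\Xi(H)(I-iF(H))^{-1}\psi$. The map $\psi\mapsto\xi$ is linear with norm at most $\sqrt2$. Since $R(I-iH)=I+iH$,
$$S(\psi\oplus R\xi)=\mathcal C(F(H))\psi\oplus\xi.\tag{3}$$

**Combining all calls into one query.** Let $\psi_0,\dots,\psi_T$ be the successive states of phase estimation. Each step is a controlled call followed by a known unitary. Tensor (3) with the identity on the workspace, extend it by the identity on the branch where the control is off, and append the known unitary. This gives known unitaries $S_t$ and vectors $\xi_t$, lying in separate auxiliary spaces, such that
$$S_t(\psi_{t-1}\oplus R\xi_t)=\psi_t\oplus\xi_t,\qquad\|\xi_t\|^2\le2.$$
One controlled query applies $R$ on the direct sum of all the auxiliary spaces. Following it by $S_1,\dots,S_T$ gives a one-query unitary $\tilde S$ with
$$\tilde S(\psi_0\oplus\xi)=\psi_T\oplus\xi,\qquad\xi:=\xi_1\oplus\dots\oplus\xi_T,\qquad\|\xi\|^2\le2T.$$

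**Removing the catalyst.** Take the direct sum of $N$ copies of the main space and one copy of the auxiliary space. For $n=1,\dots,N$, apply $\tilde S$ to the $n$-th copy together with the auxiliary space. This uses $N$ queries and maps
$$N^{-1/2}(\psi_0\oplus\dots\oplus\psi_0\oplus\xi)\quad\text{to}\quad N^{-1/2}(\psi_T\oplus\dots\oplus\psi_T\oplus\xi).$$
We run it on the known unit vector obtained by replacing $\xi$ with $0$. By unitarity, the result is within $2\sqrt{2T/N}$ of $N^{-1/2}(\psi_T\oplus\dots\oplus\psi_T\oplus0)$, which is $\psi_T$ tensored with a fixed state. For $N$ a sufficiently large constant multiple of $T$, the failure probability increases by at most $0.005$. ∎

## B Proof of Proposition 3

We use Cauchy's formula with a weight that is small near the spectrum of $H$, a classical device going back to Carleman. Put $\kappa:=8\zeta\le1$, $k:=\lceil\log_2(1/\delta)\rceil$, and
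$$\varphi(y):=\frac{2y}{y-i}\Big(\frac{(1+\kappa)y}{y-i\kappa}\Big)^k.$$
This function is bounded and holomorphic on the closed lower half-plane, and $\varphi(-i)=1$.

Let $\gamma$ be the real line, oriented left to right, with $[-2\zeta,2\zeta]$ replaced by the lower semicircle of radius $2\zeta$. For real $x$ with $|x|\le\zeta$, closing the contour downward gives
$$\frac1{2\pi i}\int_\gamma\frac{\varphi(y)\,dy}{(y+i)(y-x)}=\frac1{x+i}.$$
On the semicircle we have $|\varphi(y)|\le4\zeta\,2^{-k}$, $|y+i|\ge3/4$, and $|y-x|\ge\zeta$. Its contribution to the left side is therefore at most $\frac{16}3\zeta\,2^{-k}\le\delta$ in modulus.

Multiply by $-2x$, and use $\mathcal C(x)-1=-2x/(x+i)$ and $\frac1{y-x}-\frac1y=\frac{x}{y(y-x)}$. We obtain
$$\Big|\,\mathcal C(x)-1-\int_{|y|\ge2\zeta}c(y)\Big(\frac1{y-x}-\frac1y\Big)dy\,\Big|\le\frac\delta4,\qquad c(y):=\frac{iy\,\varphi(y)}{\pi(y+i)}.$$
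On the real line, $|c(y)|/y^2\le2(1+\kappa)^k/(\pi(1+y^2))$. Hence
$$\int_{|y|\ge2\zeta}\frac{|c(y)|}{y^2}\,dy\le2(1+\kappa)^k\le4\,\delta^{-12\zeta}.$$
Both integrands are continuous and are $O(y^{-2})$ at infinity, uniformly in $|x|\le\zeta$. Passing to Riemann sums gives finitely many real $y_j$ with $|y_j|\ge2\zeta$ and complex $c_j$ such that $\sum_j|c_j|/y_j^2\le5\,\delta^{-12\zeta}$ and
$$q(x):=\sum_jc_j\Big(\frac1{y_j-x}-\frac1{y_j}\Big)$$
satisfies $|1+q(x)-\mathcal C(x)|\le\delta$ on $[-\zeta,\zeta]$. The spectral theorem gives the stated bound for matrices.

Define $p$ by the same sum with $|c_j|$ in place of $c_j$. Then
$$M(H)=\sum_j\begin{pmatrix}|c_j|&\bar c_j\\ c_j&|c_j|\end{pmatrix}\otimes\big((y_j-H)^{-1}-y_j^{-1}I\big).$$
The $j$-th $2\times2$ matrix is positive semidefinite with norm $2|c_j|$. By (L1) and (L2), $M$ has cost $8\sum_j|c_j|/y_j^2\le40\,\delta^{-12\zeta}$. ∎

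## C Proof of Theorem 4

By Proposition 3, $\|b+q(H)b-u\|\le\delta$. Therefore
$$\big|\sqrt r\,\|g\|-\alpha(U)\big|\le\delta.$$

Suppose that both estimates in Step 1 succeed, and let $\tilde F:=F-\operatorname{diag}(\hat f_0,\hat f_1I_r)$. Then $\|\tilde F(H)\|\le\eta+1+\delta\le W$, so Proposition 2 applies in Step 2. If $g\ne0$, the orthonormal vectors $e_0$ and $0\oplus\bar g/\|g\|$ span an invariant subspace, on which $\tilde F(H)$ has matrix
$$\begin{pmatrix}f_0-\hat f_0&\|g\|\\ \|g\|&f_1-\hat f_1\end{pmatrix}.$$
Its eigenvalues are within $\eta$ of $\pm\|g\|$. If $g=0$, then $e_0$ is an eigenvector with eigenvalue within $\eta$ of $0$. In either case, success of Step 2 gives $\big||\hat\lambda|-\|g\|\big|\le2\eta$, and so
$$|\hat\alpha-\alpha(U)|\le2\sqrt r\,\eta+\delta=\varepsilon.$$
The three calls to Proposition 2 all succeed with probability at least $0.97$. They use $O(W/\eta)=O(\sqrt r\,\varepsilon^{-1-12\zeta})$ queries.

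Learning the surrogate adds $O(d^2/\zeta)$ queries and failure probability $0.01$. For the last inequality of the theorem, take $\zeta=\min\{1/8,1/\log(1/\varepsilon)\}$ and note that
$$d^2\log(1/\varepsilon)=2d^2\log d+d^2\log\frac1{\varepsilon d^2}\le2d^2\log d+\frac1\varepsilon.\qquad∎$$

## D Proof of Theorem 5

We combine a hybrid argument (Bennett et al., 1997) with random diagonal phases, which also underlie the lower bound of Tang and Wright (2025a). Put $\kappa:=\min\{1,\varepsilon\sqrt r\}$. Suppose that an algorithm makes
$$N\le c\,\kappa/\varepsilon^2=c\min\{\varepsilon^{-2},\sqrt r/\varepsilon\}$$
queries, where $c\le1$ is a small absolute constant.

**Defining the instances.** After a known change of the output basis, $\Pi$ projects onto $\operatorname{span}(e_1,\dots,e_r)$. Let $D_z:=\operatorname{diag}(1,z_1,\dots,z_r,1,\dots,1)$ with independent uniform phases $z_j$. Let $G_j$ be the rotation of the plane $\operatorname{span}(e_0,e_j)$ by the angle $\arcsin(3\varepsilon)$. Then $\alpha(D_z)=0$ and $\alpha(G_jD_z)=3\varepsilon$.

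Let $P_j$ be the projector onto the states in which the control is on and the query register holds $e_j$. Write $\Psi_t$ for the state just before query $t$ under the oracle $D_z$, and $\Psi$ for the final state. By averaging, we can fix $j\in\{1,\dots,r\}$ with
$$\mathbb E_z\sum_t\|P_j\Psi_t\|^2\le N/r.$$
Let $\Psi'$ be the final state under the oracle $G_jD_z$.

**Introducing a damped oracle.** Put $\rho:=\sqrt{1-\kappa}$. Let $\Phi_t$ and $\Phi$ be the vectors obtained by running the algorithm with $G_jD_z$ after replacing $z_j$ by $\rho z_j$. Query $t$ lowers the squared norm by $\kappa\|P_j\Phi_t\|^2$. Hence $\sum_t\|P_j\Phi_t\|^2\le1/\kappa$.

**Comparing the runs.** The damped oracle equals $(I+E)D_z$, where $E$ is supported on $\operatorname{span}(e_0,e_j)$ and
$$|E_{00}|\le9\varepsilon^2,\qquad|E_{0j}|,|E_{j0}|\le3\varepsilon,\qquad|E_{jj}|\le9\varepsilon^2+\kappa.$$
Query $t$ therefore changes $\langle\Psi_t,\Phi_t\rangle$ by at most
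$$9\varepsilon^2+3\varepsilon\|P_j\Psi_t\|+3\varepsilon\|P_j\Phi_t\|+\kappa\|P_j\Psi_t\|\,\|P_j\Phi_t\|.$$
Summing over $t$ and using Cauchy–Schwarz,
$$\mathbb E_z|1-\langle\Psi,\Phi\rangle|\le9\varepsilon^2N+\frac{3\varepsilon N}{\sqrt r}+3\varepsilon\sqrt{\frac N\kappa}+\sqrt{\frac{\kappa N}r}\le16\sqrt c=:\beta.$$
Write $\|\cdot\|_z^2:=\mathbb E_z\|\cdot\|^2$. It follows that $\|\Psi-\Phi\|_z^2\le2\beta$ and $1-\|\Phi\|_z^2\le2\beta$.

**Removing the damping.** Expand $\Psi'=\sum_kz_j^k\Psi^{(k)}$, where the coefficients do not depend on $z_j$. Then $\Phi=\sum_k\rho^kz_j^k\Psi^{(k)}$. By orthogonality,
$$\|\Psi'-\Phi\|_z^2=\sum_k(1-\rho^k)^2\|\Psi^{(k)}\|_z^2\le\sum_k(1-\rho^{2k})\|\Psi^{(k)}\|_z^2=1-\|\Phi\|_z^2\le2\beta.$$
Thus $\|\Psi-\Psi'\|_z\le2\sqrt{2\beta}<1/3$ when $c$ is small enough. For some $z$, the two output distributions are then at total variation distance less than $1/3$. A correct algorithm must make this distance at least $1/3$, since the two amplitudes differ by $3\varepsilon$. ∎

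## E Proof of Theorem 7

Take $\delta:=\varepsilon/8$ in Proposition 3. Write $P:=p(H)$, $h:=q(H)b$, and $\sigma:=W\zeta$. By (L3), $\|P\|\le\sigma$ and $\|h\|\le\sigma$ on $\mathcal B_\zeta$. Since $\|b+h-u\|\le\delta$,
$$\big|\theta(U)-\langle b,Ob\rangle-2\operatorname{Re}\langle Ob,h\rangle-\langle h,Oh\rangle\big|\le3\delta.\tag{4}$$

**The linear term.** With the known vectors $v_\pm:=(b\oplus\pm Ob)/\sqrt2$,
$$2\operatorname{Re}\langle Ob,h\rangle=\langle v_+,M(H)v_+\rangle-\langle v_-,M(H)v_-\rangle.$$
By (L2), each term on the right is a scalar Löwner map of cost $W$.

**A family of Schur complements.** For $t\in[-1,1]$, put $s:=t/(4\sigma)$ and define
$$g:=(I-sPO)^{-1}h,\qquad v:=b\oplus sOg,\qquad L_t(H):=\langle b,Pb\rangle+s\langle h,Og\rangle.$$
Since $\|sPO\|\le1/4$, we have $\|v\|^2\le1+1/9$ and
$$L_t(H)=\langle b,Pb\rangle+\sum_{n\ge1}\Big(\frac t{4\sigma}\Big)^n\langle h,O(PO)^{n-1}h\rangle.\tag{5}$$
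Every term in (5) is real.

The second component of $M(H)v$ is $h+sPOg=g$. Using primes for the same objects at $H'$, we get
$$\langle v',M(H)v\rangle=L_t(H)+s\langle g',Og\rangle,\qquad\langle M(H')v',v\rangle=L_t(H')+s\langle g',Og\rangle.$$
Hence $L_t(H)-L_t(H')=\langle v',(M(H)-M(H'))v\rangle$. Substituting (1) for $M$ shows that $L_t$ is a scalar Löwner map of cost $2W$.

**The quadratic term.** The interpolation formula of Riesz (1914) states that every trigonometric polynomial $T$ of degree at most $k$ satisfies
$$T'(0)=\sum_{l=1}^{2k}\beta_lT(\vartheta_l),\qquad\vartheta_l:=\frac{(2l-1)\pi}{2k},\qquad\beta_l:=\frac{(-1)^{l-1}}{4k\sin^2(\vartheta_l/2)},$$
and that $\sum_l|\beta_l|=k$.

In (5), the coefficient of $t^n$ has modulus at most $\sigma4^{-n}$. The terms with $n>k$ therefore sum to at most $\sigma4^{-k}$. Applying the formula to the remaining terms, with $t=\sin\vartheta$, gives
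$$\Big|\langle h,Oh\rangle-4\sigma\sum_l\beta_lL_{\sin\vartheta_l}(H)\Big|\le4\sigma^2k\,4^{-k}.$$
Because $\sigma\le5\,\delta^{-3/2}$, the right side is at most $\delta$ for some $k\lesssim\log(1/\delta)$.

**Combining the terms.** Group all the terms by sign. Together with (4), this shows that $\theta(U)-\langle b,Ob\rangle$ is within $4\delta$ of a difference of two scalar Löwner maps. Each has cost
$$W+8\sigma kW\lesssim\delta^{-24\zeta}\big(1+\zeta\log(1/\delta)\big)\le\delta^{-25\zeta}.$$
Estimating each to error $2\delta$ gives total error $8\delta=\varepsilon$, with $O(\varepsilon^{-1-25\zeta})$ queries and probability at least $0.98$. The bound on $Q_{\rm exp}$ follows by choosing $\zeta$ as in Appendix C. ∎

## F Proof of Theorem 8

Let $A$ denote multiplication by $w(U)$ on $L^2(\mathrm U(d))$. This is a normal operator. The main step is the following inequality.

**Lemma 9.** *For every polynomial $f$ of degree at most $N$ in the entries of $U$, and every $a\in\mathbb C$,*
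$$\|(A-a)f\|^2\gtrsim\frac{d^2}{(N+d)^3}\,\|f\|^2.$$

### F.1 Proof of Lemma 9

**Writing out the operator.** Irreducible representations $\pi_\lambda$ of $\mathrm U(d)$ are indexed by integers $\lambda_1\ge\dots\ge\lambda_d$. Their Gelfand–Tsetlin basis vectors $|\lambda,S\rangle$ are indexed by patterns $S$ for $\mathrm U(d-1)$ whose top row $\mu$ interlaces $\lambda$, meaning $\lambda_i\ge\mu_i\ge\lambda_{i+1}$. By the Peter–Weyl theorem, the functions
$$\sqrt{\dim\pi_\lambda}\;\langle\lambda,S|\pi_\lambda(U)|\lambda,S'\rangle$$
form an orthonormal basis of $L^2(\mathrm U(d))$. Polynomials of degree at most $N$ involve only those $\lambda$ with $\lambda_d\ge0$ and $\sum_i\lambda_i\le N$.

Put $x_j:=\lambda_j-j+\frac12$ and $m_i:=\mu_i-i$, and define $m_i'$ in the same way from $S'$. Interlacing becomes
$$x_{i+1}+\tfrac12\le m_i,\,m_i'\le x_i-\tfrac12.\tag{6}$$
Let $\mathbf 1_j$ be the $j$-th unit vector of $\mathbb Z^d$. The tensor product of $|\lambda,S\rangle$ with the last basis vector of $\mathbb C^d$ equals $\sum_jC_j|\lambda+\mathbf 1_j,S\rangle$, where
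$$|C_j|^2=\left|\frac{\prod_{i<d}(x_j+\frac12-m_i)}{\prod_{i\ne j}(x_j-x_i)}\right|.$$
See Vilenkin and Klimyk (1992, Section 18.2.10) or Chen (2025, Equations (8) and (9)). Weyl's dimension formula gives
$$\frac{\dim\pi_{\lambda+\mathbf 1_j}}{\dim\pi_\lambda}=\prod_{i\ne j}\frac{x_j+1-x_i}{x_j-x_i}.$$

It follows that $A$ preserves the pair $(S,S')$, so it suffices to prove the lemma for one fixed pair. Call $\lambda$ *admissible* if it satisfies (6), and write $|\lambda\rangle$ for the corresponding basis function. Then $A=\sum_jA_j$, where $A_j|\lambda\rangle$ is a multiple of $|\lambda+\mathbf 1_j\rangle$.

Let $\omega_j^+:=\|A_j|\lambda\rangle\|^2$ and $\omega_j^-:=\|A_j^*|\lambda\rangle\|^2$. If $\lambda\pm\mathbf 1_j$ is not admissible, then $\omega_j^\pm=0$. Otherwise the two formulas above give
$$\omega_j^\pm=\frac{\prod_{i<d}(y-m_i)(y-m_i')}{\prod_{i\ne j}\big((y-x_i)^2-\frac14\big)}\qquad\text{at }y=x_j\pm\tfrac12.\tag{7}$$
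Consequently, we have the partial fraction expansion
$$\frac{\prod_{i<d}(z-m_i)(z-m_i')}{\prod_{i\le d}\big((z-x_i)^2-\frac14\big)}=\sum_j\Big(\frac{\omega_j^+}{z-x_j-\frac12}-\frac{\omega_j^-}{z-x_j+\frac12}\Big).\tag{8}$$
Indeed, by (6), the numerator cancels the pole belonging to any inadmissible move, and it has a double zero wherever two poles coincide.

Let $\Omega_\lambda>0$ be the value of (8) at $z_0:=-d-\frac52$. Let $\Omega$ be the diagonal operator with entries $\Omega_\lambda$. Below, operators are applied only to finite combinations of basis functions.

**Computing a commutator.** Put $t_j:=x_j-z_0=\lambda_j+d-j+3$, and define
$$B|\lambda\rangle:=\sum_j\frac1{t_j+\frac12}\,A_j|\lambda\rangle.$$
For $i\ne j$, the component of $[A,A^*]=0$ that shifts $\lambda$ by $\mathbf 1_i-\mathbf 1_j$ shows that $[A_i,A_j^*]=0$. Moreover, $A_i$ does not change $t_j$. Only the terms with $i=j$ therefore survive in $[A,B^*]$, and (8) gives
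$$[A,B^*]\,|\lambda\rangle=\sum_j\Big(\frac{\omega_j^-}{t_j-\frac12}-\frac{\omega_j^+}{t_j+\frac12}\Big)|\lambda\rangle=\Omega_\lambda|\lambda\rangle.$$
Since $A-a$ is normal and has the same commutator with $B^*$,
$$\langle f,\Omega f\rangle\le\|(A-a)f\|\,\big(\|Bf\|+\|B^*f\|\big).\tag{9}$$

**Bounding the entries of $B$.** Define
$$\Theta(z):=\frac{\prod_{i<d}(z-m_i)}{\prod_{i\le d}(z-x_i)}=\sum_j\frac{\rho_j}{z-x_j},\qquad\Theta_j(y):=\frac{\prod_{i<d}|y-m_i|}{\prod_{i\ne j}|y-x_i|}.$$
By (6), $\rho_j=\Theta_j(x_j)>0$. Define $\Theta'$ and $\rho_j'$ in the same way from $m'$.

We claim that $\Theta_j(x_j\pm\frac12)\le2\rho_j$. For $y\in[x_j-\frac12,x_j]$,
$$\Theta_j(y)=\prod_{i=j}^{d-1}\frac{y-m_i}{y-x_{i+1}}\;\prod_{i=2}^{j-1}\frac{m_{i-1}-y}{x_i-y}\;\cdot\;\frac{m_{j-1}-y}{x_1-y},$$
where the last factor is absent if $j=1$. By (6), every factor in the two products is nonnegative and increasing in $y$, as is $1/(x_1-y)$. The remaining term $m_{j-1}-y$ is at least $1$ at the left endpoint, so it decreases by a factor of at most $2$ across the interval. This proves the claim for the minus sign. The plus sign follows by reflecting the real line, which preserves the form of (6).

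For an admissible move, the distances $|y-x_i|$ in (7) are half-integers that are at least $3/2$, and each value occurs at most twice. Hence
$$\prod_{i\ne j}\Big(1-\frac1{4(y-x_i)^2}\Big)\ge1-2\sum_{k\ge1}\frac1{(2k+1)^2}>\frac12.$$
Together with the claim, this gives $\omega_j^\pm\le8\rho_j\rho_j'$.

Let $s(\lambda)$ be the sum of the moduli of all entries in row $\lambda$ and column $\lambda$ of $B$. If $\lambda_d\ge-1$, then every $t_j\ge2$, and Cauchy–Schwarz yields
$$s(\lambda)=\sum_{j,\pm}\frac{\sqrt{\omega_j^\pm}}{t_j\pm\frac12}\le8\sum_j\frac{\sqrt{\rho_j\rho_j'}}{t_j}\le8\sqrt{|\Theta(z_0)\Theta'(z_0)|}\le8\sqrt{\Omega_\lambda}.$$

**Bounding $Bf$ and $B^*f$.** Write $f=\sum_\lambda f_\lambda|\lambda\rangle$. If $f_\lambda\ne0$, then $\lambda_d\ge0$ and every $t_j\ge3$. For each admissible neighbor $\nu=\lambda\pm\mathbf 1_j$, the left side of (8) gives
$$\frac{\Omega_\nu}{\Omega_\lambda}\le\frac{t_j+\frac12}{t_j-\frac32}\le4,$$
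and therefore $s(\nu)\le16\sqrt{\Omega_\lambda}$. By Cauchy–Schwarz in each row,
$$\|Bf\|^2\le\sum_\nu s(\nu)\sum_\lambda|B_{\nu\lambda}|\,|f_\lambda|^2\le\sum_\lambda16\sqrt{\Omega_\lambda}\,s(\lambda)\,|f_\lambda|^2\le128\,\langle f,\Omega f\rangle.$$
The same bound holds for $B^*$. Substituting into (9), we obtain
$$\|(A-a)f\|^2\ge\frac1{512}\langle f,\Omega f\rangle.\tag{10}$$

**Using the degree bound.** By (6), both $m_i-z_0$ and $m_i'-z_0$ are at least $t_{i+1}+\frac12$. Therefore
$$\Omega_\lambda\ge\frac1{t_1^2}\prod_{i=2}^d\frac{t_i+\frac12}{t_i-\frac12}.$$
If $f_\lambda\ne0$, then $t_1\le N+d+2$, and $\lambda_i\le2N/d$ for $i>d/2$. Keeping only the factors with $i>d/2$ gives a telescoping product:
$$\prod_{i=2}^d\frac{t_i+\frac12}{t_i-\frac12}\ge\prod_{k=0}^{\lceil d/2\rceil-1}\frac{2N/d+k+\frac72}{2N/d+k+\frac52}\ge\frac{d^2}{4N+5d}.$$
Thus $\Omega_\lambda\ge d^2/(20(N+d)^3)$, and (10) proves the lemma. ∎

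### F.2 From Polynomials to Algorithms

The amplitude $f_y(U)$ of each measurement outcome $y$ is a polynomial of degree at most $N$ in the entries of $U$, and $\sum_y|f_y(U)|^2=1$. If $a_y$ is the estimate returned on outcome $y$, then Lemma 9 gives
$$\mathbb E\,|\hat w-w(U)|^2=\sum_y\|(A-a_y)f_y\|^2\gtrsim\frac{d^2}{(N+d)^3}.$$

For the second statement, let $U\in\mathrm U(d-1)$ and $v:=(e_0+e_{d-1})/\sqrt2$. Fix a known unitary $J$ with $Je_0=v$, and take $\Pi=O=vv^*$. For $\tau\in\{\pm1,\pm i\}$, a query to $U_\tau:=(1\oplus\tau U)J$ costs one query to $U$, and
$$\theta(U_\tau)=\alpha(U_\tau)^2=\tfrac14|1+\tau w(U)|^2,\qquad w(U)=\sum_\tau\bar\tau\,\theta(U_\tau).$$

Suppose that $Q$ queries suffice to estimate either $\theta$ or $\alpha$ to error $\varepsilon$. For each $\tau$, take the median of $O(\log(1/\varepsilon))$ independent runs and clip it to $[0,1]$. Each median fails with probability at most $\varepsilon^2$, so the last display yields an estimate of $w(U)$ with mean squared error $O(\varepsilon^2)$. The first statement, applied in dimension $d-1$, now gives
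$$Q\log(1/\varepsilon)+d\gtrsim(d/\varepsilon)^{2/3}.$$
When $\varepsilon\le c/\sqrt d$, we have $(d/\varepsilon)^{2/3}\ge c^{-2/3}d$. For $c$ small enough, the term $d$ can be absorbed into the right side. ∎
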